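# Consistency of generalized least squares under spatial confounding, with or without a nugget

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines which nuggets make the spatial generalized least squares (GLS) estimator of a linear exposure effect consistent under unmeasured spatial confounding. Gilbert, Ogburn and Datta proved infill consistency for a noisy exposure, a continuous confounder and a fixed working covariance with a positive nugget, and regarded the nugget as essential. We show that it usually is not. For a Matérn kernel of finite smoothness $\nu$ and locations drawn from a bounded density in $\mathbb R^d$, GLS without a nugget is consistent if and only if $d\ge2$ or $\nu\le1/2$. In the remaining case we find the exact rate, including logarithmic factors, at which the nugget may vanish. Together with an upper limit, this gives a necessary and sufficient condition on the nugget in every dimension. The confounder need only be square integrable. Convergence is uniform in the nugget and the spatial decay, so both may be chosen from the data. Omitting the nugget can nevertheless be costly: in the plane with $\nu>1$, the error is of exact order $1/\log n$.

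## 1 Introduction

An unmeasured function of location that affects both an exposure and an outcome biases the regression of one on the other. The usual remedy is to add a Gaussian process to the regression and estimate the exposure effect by generalized least squares (GLS). Its merits have long been debated (Hodges and Reich, 2010; Paciorek, 2010; Khan and Berrett, 2023).

Gilbert, Ogburn and Datta (2025) gave an asymptotic answer. If the exposure contains non-spatial noise, GLS is consistent on a fixed domain for every continuous confounder. Their working covariance is a Matérn or squared exponential kernel with fixed parameters, plus a fixed positive nugget. Related results for partially linear models are due to Rice (1986), Yang et al. (2015), He and Severini (2016) and Dupont et al. (2022). The nugget keeps the working precision matrix bounded, and Gilbert et al. list it, with the noise in the exposure, as one of two indispensable conditions. In practice, however, the nugget is estimated, omitted, or set to a tiny value for numerical stability.

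Later work has mainly treated exposures without noise. Datta and Stein (2025) characterize when the slope between two Gaussian fields is estimable, and Bolin and Wallin (2024) relate the limit of GLS to the smoothness of the covariate. Huang (2026) gives a consistency criterion for GLS without a nugget when the data are coefficients in an eigenbasis. Engh (2026) proves consistency and asymptotic normality for regional averages, assuming that a fixed multiple of the working covariance dominates the true error covariance. That assumption fails for white noise and a nugget-free Matérn matrix at point locations. To our knowledge, no existing result says whether the nugget is needed in the setting of Gilbert et al., or how small it may be.

Our main result answers both questions for every Matérn kernel of finite smoothness $\nu$ and every bounded sampling density. No nugget is needed in two or more dimensions. On the line, a nugget is needed exactly when $\nu>1/2$, and we identify its critical size. At or below that size GLS is inconsistent even without confounding. In every dimension, the ratio of the nugget to the spatial variance must also be $o(n)$. We further remove the continuity assumption on the confounder, allow data-dependent covariance parameters, and find the exact rate of the nugget-free estimator in the plane for $\nu>1$.

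The difficulty is that randomly sampled locations form tight clusters, which receive very large weight when there is no nugget. We control these weights by interpolating with bump functions at the scale of nearest-neighbour distances, a device used by Rakhlin and Zhai (2019) and Buchholz (2022) to study kernel interpolation. Plain bumps are too crude for smooth kernels, so we multiply them by polynomials adapted to each cluster.

## 2 Data generation process

Let $S_1,S_2,\ldots$ be i.i.d. locations with law $P$ on a bounded set $\mathcal R\subset\mathbb R^d$. The outcome and the $p$-dimensional exposure follow

$$
Y_i=X_i^\top\beta^*+g(S_i)+\epsilon_i,\qquad X_i=h(S_i)+\eta_i. \tag{1}
$$

The sequences $(S_i)$, $(\epsilon_i)$ and $(\eta_i)$ are mutually independent, and each is i.i.d. The errors have mean zero and finite second moments, and $\operatorname{var}(\eta_1)$ is positive definite. The functions $g,h_1,\ldots,h_p$ belong to $L^2(P)$. For a given $P$, a *data generation process* (DGP) is any choice of $\beta^*$, $g$, $h$ and error laws with these properties.

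This is the model of Gilbert et al. (2025), with square integrability in place of continuity. The confounder may therefore jump at administrative borders or be unbounded near a point source. Spatial confounding is present when $g(S_1)$ and $h(S_1)$ are correlated, and we place no restriction on this correlation.

## 3 Analysis model and the consistency of its estimator

### 3.1 Analysis model

Let $K_\phi$ be the correlation matrix at $S_1,\ldots,S_n$ of the Matérn kernel with fixed smoothness $\nu$ and decay $\phi$. The kernel has spectral density

$$
\kappa_\phi(\omega)=c_{\nu,d}\,\phi^{2\nu}(\phi^2+|\omega|^2)^{-\nu-d/2}. \tag{2}
$$

The value $\nu=\infty$ denotes the squared exponential kernel $\exp(-\phi|s-s'|^2)$. The GLS estimator with working covariance $\sigma^2K_\phi+\tau^2I$ depends on the two variances only through the *relative nugget* $\lambda=\tau^2/\sigma^2$:

$$
\hat\beta(\lambda,\phi)=\{X^\top(K_\phi+\lambda I)^{-1}X\}^{-1}X^\top(K_\phi+\lambda I)^{-1}Y.
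$$

Fix $\Phi=[\phi_0,\phi_1]\subset(0,\infty)$. For deterministic sequences $0\le\lambda_n^-\le\lambda_n^+<\infty$, put

$$
\Delta_n=\sup\big\{|\hat\beta(\lambda,\phi)-\beta^*|:\ \lambda_n^-\le\lambda\le\lambda_n^+,\ \phi\in\Phi\big\}.
$$

An undefined estimator is assigned infinite error. Proofs are collected in the supplementary materials.

### 3.2 Consistency with a vanishing nugget

We begin with a result that needs no assumption on the sampling law.

**Proposition 1.** *Let $P$ be arbitrary and $\lambda_n^+=o(n)$. Suppose either that $\nu<\infty$ and $n^{2\nu/d}\lambda_n^-\to\infty$, or that $\nu=\infty$ and $\lambda_n^-\ge\exp(-n^{1/d})$ for large $n$. Then $\Delta_n\to_p0$ under every DGP.*

Theorem 1 of Gilbert et al. (2025) is the special case with one fixed pair $(\lambda,\phi)$ and continuous $g$ and $h$. In the range of Proposition 1, the nugget exceeds all but a vanishing fraction of the eigenvalues of $K_\phi$. Below that range the geometry of the sample matters, and the answer depends on the dimension.

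### 3.3 Necessary and sufficient conditions for consistency

For $d=1$ and $1/2<\nu<\infty$, define the critical nugget

$$
\lambda_n^*=\begin{cases}n^{-4\nu},&1/2<\nu<1,\\[2pt] n^{-2\nu-2}(\log n)^{3-\lfloor\nu\rfloor-\lceil\nu\rceil},&\nu\ge1.\end{cases}
$$

**Theorem 1.** *Let $P$ have a bounded density, and let $0<\nu<\infty$.*

*(a) Suppose $d\ge2$ or $\nu\le1/2$. Then $\Delta_n\to_p0$ under every DGP if and only if $\lambda_n^+=o(n)$. In particular, $\lambda_n^-=0$ is allowed.*

*(b) Suppose $d=1$ and $\nu>1/2$. Then $\Delta_n\to_p0$ under every DGP if and only if $\lambda_n^+=o(n)$ and $\lambda_n^-/\lambda_n^*\to\infty$. If the second condition fails, then $\hat\beta(\lambda_n^-,\phi)$ is inconsistent for every $\phi$ and every DGP with $\operatorname{var}(\epsilon_1)>0$.*

Taking $\lambda_n^-=\lambda_n^+$ classifies all deterministic nugget sequences. On the line, the critical nuggets for $\nu=1$, $3/2$ and $5/2$ are $n^{-4}\log n$, $n^{-5}$ and $n^{-7}(\log n)^{-2}$. The density need not be continuous or bounded away from zero. Some condition on $P$ is necessary, since locations along a straight transect in the plane behave as in part (b).

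The following heuristic explains the role of the dimension. Measure distance in units of the typical spacing $n^{-1/d}$. If two locations are a small distance $r$ apart, the working model considers a contrast between them to be almost free of error. Up to a logarithm at $\nu=1$, it gives this contrast a weight of order $r^{-2\min(\nu,1)}$. A location has so close a neighbour with probability of order $r^d$, so the weights have tail index $d/\{2\min(\nu,1)\}$. If the index is below one, a few contrasts dominate and their errors do not average out. If it is at least one, each contrast is negligible in the total.

The plane with $\nu\ge1$ lies exactly on this boundary, so the proof must show that larger clusters do not make the tail heavier. On the line, larger clusters do contribute, and they change the power of the logarithm in $\lambda_n^*$.

### 3.4 The cost of omitting the nugget

On the boundary, convergence is very slow.

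**Proposition 2.** *Let $P$ have a bounded density. Suppose $d=2$ and $1<\nu<\infty$, or $d=1$ and $\nu=1/2$. If $g$ and $h$ are Hölder continuous with some positive exponent and $\operatorname{var}(\epsilon_1)>0$, then $(\log n)\{\hat\beta(0,\phi)-\beta^*\}$ is $O_p(1)$ but not $o_p(1)$.*

The result includes $g=h=0$, where ordinary least squares converges at rate $n^{-1/2}$. The slow rate is therefore caused by the weighting and not by confounding.

### 3.5 Estimated parameters and endogeneity

Because the convergence is uniform, the parameters can be chosen after seeing the outcomes.

**Corollary 1.** *In the setting of Theorem 1(a), let $\hat\phi\in\Phi$ and $\hat\lambda\ge0$ be any statistics with $\hat\lambda=o_p(n)$. Then $\hat\beta(\hat\lambda,\hat\phi)\to_p\beta^*$. The same holds in the setting of Theorem 1(b) if also $\hat\lambda/\lambda_n^*\to_p\infty$. Both statements remain true if $(g,h)$ is a jointly measurable random function, independent of the locations and errors, with paths almost surely in $L^2(P)$.*

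For $d\ge2$ this covers, for example, maximum likelihood, restricted maximum likelihood and cross-validation over $(\lambda,\phi)\in[0,n/\log n]\times\Phi$. The fitted parameters need not converge.

## 4 Conclusion

With a noisy exposure and a bounded sampling density in two or more dimensions, Matérn GLS removes any square-integrable spatial confounder whether or not the working covariance has a nugget. In one dimension, kernels smoother than the exponential need a nugget, and Theorem 1 gives its exact critical size. Proposition 2 shows that precision remains a good reason to include a nugget in planar analyses.

We have kept $\nu$ fixed and $\phi$ in a compact interval. For the squared exponential kernel we have only the sufficient condition of Proposition 1, and we have not determined its critical nugget. Valid interval estimation without a nugget also remains to be studied.

---

# Supplementary materials

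## S1 Notation and a criterion for consistency

Positive constants $c,C$ may change between appearances. They do not depend on $n$, $\lambda$ or $\phi\in\Phi$, and all bounds are for large $n$. The symbol for a function also denotes its vector of values at the sample points. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $e_\omega(x)=e^{\mathrm i\omega\cdot x}$. For finite $\nu$, let $q=\lfloor\nu\rfloor$ and $\mu=\nu+d/2$.

A kernel matrix $K$ with spectral density $\kappa$ satisfies $a^\top Ka=\int|a^\top e_\omega|^2\kappa(\omega)\,d\omega$. For a real function $F=\int e_\omega\hat F(\omega)\,d\omega$, the Cauchy–Schwarz inequality gives

$$
(a^\top F)^2\le a^\top Ka\int\frac{|\hat F|^2}{\kappa},\qquad\text{and hence}\qquad F^\top(K+\lambda I)^{-1}F\le\int\frac{|\hat F|^2}{\kappa}. \tag{S1}
$$

If $V$ is a positive multiple of $(K_\phi+\lambda I)^{-1}$, then

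$$
X^\top VX(\hat\beta-\beta^*)=X^\top V(g+\epsilon). \tag{S2}
$$

Suppose that there are normalizers $m_V>0$ for which, uniformly over a family of such matrices,

- **(C1)** $f^\top Vf/m_V=o_p(1)$ for each $f\in L^2(P)$;
- **(C2)** $\epsilon^\top V\epsilon/m_V=O_p(1)$ and $\eta^\top V\eta/m_V=O_p(1)$;
- **(C3)** $\eta^\top V\epsilon/m_V=o_p(1)$;
- **(C4)** $\eta^\top V\eta/m_V\succeq cI$ with probability tending to one.

Expanding $X=h+\eta$ and applying Cauchy–Schwarz gives $X^\top VX/m_V=\eta^\top V\eta/m_V+o_p(1)$ and $X^\top V(g+\epsilon)/m_V=o_p(1)$. Thus (C1)–(C4) imply uniform consistency.

## S2 Vanishing nuggets: Proof of Proposition 1

Take $V=(I+K_\phi/\lambda)^{-1}$ and $m_V=n$. Both kernel families satisfy $c\kappa_{\phi_0}\le\kappa_\phi\le C\kappa_{\phi_1}$. Therefore

$$
0\preceq I-V\preceq H:=I-(I+CK_{\phi_1}/\lambda_n^-)^{-1}.
$$

Since $H\preceq I$ and $H\preceq CK_{\phi_1}/\lambda_n^-$, every orthogonal projection $\Pi$ satisfies

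$$
\operatorname{tr}H\le\operatorname{rank}\Pi+\frac C{\lambda_n^-}\int|(I-\Pi)e_\omega|^2\kappa_{\phi_1}(\omega)\,d\omega. \tag{S3}
$$

Fix $\delta>0$. For finite $\nu$, let $\Pi$ project onto the values of piecewise polynomials of degree at most $q$ on a grid of side $b=n^{-1/d}/\delta$. By Taylor's theorem, the integral in (S3) is at most

$$
Cn\int\min\{1,(b|\omega|)^{2q+2}\}|\omega|^{-2\nu-d}\,d\omega\le Cnb^{2\nu}.
$$

For $\nu=\infty$, use global polynomials of degree less than $D=\lceil\delta n^{1/d}\rceil$. The Taylor error is at most $(C|\omega|)^D/D!$, and $\int|\omega|^{2D}\kappa_{\phi_1}\le C^DD!$. The integral is thus at most $nC^D/D!$.

In both cases, (S3) is at most $C\delta^dn+o(n)$ for every configuration of locations. As $\delta$ is arbitrary, $\operatorname{tr}H=o(n)$. By Markov's inequality, $\epsilon^\top H\epsilon$ and $\eta^\top H\eta$ are $o_p(n)$. We may therefore replace $V$ by $I$ in (C2)–(C4), which then follow from the law of large numbers.

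Real functions $F$ with smooth, compactly supported $\hat F$ are dense in $L^2(P)$, since they approximate every function in $C_c^\infty(\mathbb R^d)$ uniformly. For such $F$, (S1) and $V\preceq I$ give

$$
f^\top Vf/n\le 2C_F\lambda_n^+/n+2|f-F|^2/n\to_p2\|f-F\|_{L^2(P)}^2.
$$

This proves (C1). ∎

## S3 Consistency of GLS: Proof of Theorem 1

The proof uses six lemmas, stated and proved in Section S3.4.

### S3.1 Rescaling

Put

$$
U_i=n^{1/d}S_i,\qquad A_\phi=n^{2\nu/d}K_\phi,\qquad t=n^{-2\nu/d}/\lambda\in(0,\infty],\qquad V_{t,\phi}=(A_\phi+t^{-1}I)^{-1}.
$$

The matrix $A=A_1$ is a kernel matrix at the points $U_i$. Its spectral density is $\tilde\kappa(\omega)=c_{\nu,d}(n^{-2/d}+|\omega|^2)^{-\mu}$, so

$$
c(1+|\omega|^2)^{-\mu}\le\tilde\kappa(\omega)\le C|\omega|^{-2\mu}. \tag{S4}
$$

By (2), $cA\preceq A_\phi\preceq CA$ for $\phi\in\Phi$.

Let $T(u)=1$ for $0\le u\le1$ and $T(u)=u^{-\alpha}(\log eu)^\gamma$ for $u>1$, with the following exponents.

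| Case | $\alpha$ | $\gamma$ |
|---|---|---|
| $\nu<1$ | $d/(2\nu)$ | $0$ |
| $\nu\ge1,\ d=1$ | $1/2$ | $(\lfloor\nu\rfloor+\lceil\nu\rceil-3)/2$ |
| $\nu=1,\ d=2$ | $1$ | $-1$ |
| $\nu>1,\ d=2$ | $1$ | $0$ |
| $\nu\ge1,\ d\ge3$ | $5/4$ | $0$ |

Part (a) of the theorem is the case $\alpha\ge1$, and part (b) is the case $\alpha<1$. In part (b), the sequence $u_n=n^{-2\nu}/\lambda_n^*$ satisfies $nT(u_n)\asymp1$.

Let $M(t)=\int_0^tT(u)\,du$. As $t\to\infty$, $M(t)$ is bounded if $\alpha>1$, of order $\log t$ or $\log\log t$ if $\alpha=1$, and of order $tT(t)$ if $\alpha<1$.

Lemmas 1 and 2 provide weights $w_i$, depending only on the locations, with $A\succeq c\operatorname{diag}(1/w_i)$ and $\operatorname{pr}(w_i>u\mid S_i)\le CT(u)$. Consequently

$$
V_{t,\phi}\preceq C\operatorname{diag}\{\min(w_i,t)\},\qquad E\{\min(w_i,t)\mid S_i\}\le CM(t). \tag{S5}
$$

### S3.2 Sufficiency

*Step 1: the range of $t$.* All admissible $t$ are at least $t_n^-=\min(1,n^{-2\nu/d}/\lambda_n^+)$, and $n^{1+2\nu/d}t_n^-\to\infty$. Define $1\le t_n\le t_n^+$ as follows.

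- If $\alpha>1$, take $t_n=1$ and $t_n^+=n^b$ with $1/\alpha<b<1$.
- If $\alpha=1$, take $t_n=n^{1/2}$ and $t_n^+=nM(n)^{1/2}$.
- If $\alpha<1$, take $t_n=t_n^+=\max(1,n^{-2\nu}/\lambda_n^-)$, which is $o(u_n)$ by hypothesis.

In each case

$$
nT(t_n)\to\infty,\qquad M(t_n^+)\le CM(t_n),\qquad \frac{t_n^+}{nM(t_n^+)}\to0. \tag{S6}
$$

We will use the elementary implication

$$
-\delta V\preceq V'-V\preceq\delta V\quad\Longrightarrow\quad|x^\top(V'-V)y|\le\delta(x^\top Vx)^{1/2}(y^\top Vy)^{1/2}. \tag{S7}
$$

If $\alpha<1$, no admissible $t$ exceeds $t_n^+$. If $\alpha\ge1$, then $nT(\delta t_n^+)\to0$ for every $\delta>0$, so a union bound gives $\|A^{-1}\|\le C\max_iw_i=o_p(t_n^+)$. Uniformly over $t\in[t_n^+,\infty]$ and $\phi\in\Phi$, it follows that

$$
V_{t_n^+,\phi}\preceq V_{t,\phi}\preceq\{1+o_p(1)\}V_{t_n^+,\phi}.
$$

By (S7), conditions (C1)–(C4) at $t_n^+$ then extend to all larger $t$ with the same normalizer. It therefore suffices to verify them for $t\in[t_n^-,t_n^+]$, where we take $m_V=nM(t)$.

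*Step 2: two uniform bounds.* Let $Z_i\ge0$ be a fixed integrable function of $(S_i,\eta_i,\epsilon_i)$. For $x>0$,

$$
\limsup_n\operatorname{pr}\left\{\sup_{0<t\le t_n^+}\frac{\sum_iZ_i\min(w_i,t)}{nM(t)}>x\right\}\le\frac{C\,EZ_1}{x}, \tag{S8}
$$

with $C$ independent of that function. For $t\le t_n$ this follows from Lemma 4. For $t_n\le t\le t_n^+$, bound the numerator by its value at $t_n^+$, and use (S5), (S6) and Markov's inequality.

Let $N(u)$ be the number of eigenvalues of $A^{-1}$ that are at least $u$. The sum of $1/\{nT(2^j)\}$ over $1\le2^j\le t_n$ is at most $C/\{nT(t_n)\}\to0$. By Lemma 5, with probability tending to one, $N(c2^j)\ge cnT(2^j)$ for all these $j$. On that event,

$$
\operatorname{tr}V_{t,\phi}\ge c\int_0^tN(u)\,du\ge cnM(t) \tag{S9}
$$

for all $t\le t_n$. The first inequality uses $(1/x+1/t)^{-1}\ge\min(x,t)/2$. Monotonicity in $t$ and (S6) extend (S9) to $t\le t_n^+$.

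*Step 3: (C1) and (C2).* Condition (C2) follows from (S5) and (S8) with $Z_i=\epsilon_i^2+|\eta_i|^2$.

For (C1), approximate $f$ in $L^2(P)$ by $F\in C_c^\infty(\mathbb R^d)$. By (S1),

$$
\frac{F^\top V_{t,\phi}F}{nM(t)}\le\frac{C_Fn^{-2\nu/d}}{nt_n^-}\to0.
$$

The remainder $f-F$ is controlled by (S5) and (S8) with $Z_i=(f-F)^2(S_i)$, whose mean can be made arbitrarily small.

*Step 4: (C3) and (C4).* Fix a small $\delta>0$. Take a grid in $[t_n^-,t_n^+]\times\Phi$ that is geometric with ratio $1+\delta$ in each coordinate. Since $\|V_{t,\phi}\|\le t$, (S5) gives $E\|V_{t,\phi}\|_F^2\le CtnM(t)$.

There are $O(\log n)$ grid values of $t$ below one, where $t/M(t)=1$. Above one, $t/M(t)$ is regularly varying with positive index, so its sum over the grid is of the order of the last term. Hence

$$
\sum_{\text{grid}}\frac{E\|V\|_F^2}{m_V^2}\le C_\delta\left\{\frac{\log n}n+\frac{t_n^+}{nM(t_n^+)}\right\}\to0. \tag{S10}
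$$

Given the locations, each entry of $\eta^\top V\epsilon$ has mean zero and variance at most $C\|V\|_F^2$. Choose $B$ such that $\Gamma=E\{\eta_1\eta_1^\top1(|\eta_1|\le B)\}$ is positive definite. Then

$$
\eta^\top V\eta\succeq\sum_iV_{ii}\eta_i\eta_i^\top1(|\eta_i|\le B)+\sum_{i\ne j}V_{ij}\eta_i\eta_j^\top.
$$

The right side has conditional mean $(\operatorname{tr}V)\Gamma$, and its entries have conditional variance at most $C\|V\|_F^2$. Chebyshev's inequality, (S9) and (S10) give (C3) and (C4) uniformly over the grid.

By (2), every matrix $V'$ in the family satisfies $-C\delta V\preceq V'-V\preceq C\delta V$ for some grid matrix $V$. This extends (C4) to the whole family. By (S7) and (C2), it also extends (C3), on letting $\delta\to0$ after $n\to\infty$. Sufficiency is proved.

### S3.3 Necessity

Suppose that $\lambda_n^+\ge cn$ along a subsequence. Since $\|K_\phi\|\le n$, the matrix $V=(I+K_\phi/\lambda_n^+)^{-1}$ satisfies $c'I\preceq V\preceq I$ there. Take $g=h_1$ with $\|g\|_{L^2(P)}>0$. The first entry of $X^\top V(g+\epsilon)/n$ is

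$$
g^\top Vg/n+o_p(1)\ge c'\|g\|_{L^2(P)}^2+o_p(1),
$$

because the other terms have mean zero and variance $O(1/n)$. Also $\|X^\top VX\|/n\le E|X_1|^2+o_p(1)$. By (S2), the estimator is inconsistent.

For the lower limit on the nugget, we first show that if $\alpha\le1$ and $nT(u_n)\asymp1$, then

$$
\max_iw_i=O_p(u_n),\qquad \sum_iw_i(1+|X_i|^2)=O_p\{nM(u_n)\},\qquad \frac{u_n}{\|A^{-1}\|}=O_p(1). \tag{S11}
$$

The first claim follows from $\limsup_n nT(Bu_n)\le CB^{-\alpha}$. For the second, on the event $\max_iw_i\le Bu_n$ replace $w_i$ by $\min(w_i,Bu_n)$, and apply (S5) and Markov's inequality. For the third, Lemma 5 gives $\limsup_n\operatorname{pr}(\|A^{-1}\|<cbu_n)\le Cb^\alpha$ for each $b>0$.

Now let $\alpha<1$, and suppose that $\lambda_n^-\le C\lambda_n^*$ along a subsequence. The corresponding $t$ is at least $cu_n$, and $V=V_{t,\phi}$ satisfies $\|V\|\ge c\min(\|A^{-1}\|,t)$. Since $nM(u_n)\asymp u_n$, (S5) and (S11) give $\operatorname{tr}(X^\top VX)/\|V\|=O_p(1)$. Lemma 6 with $k_n=1$ shows that the estimator is inconsistent. ∎

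### S3.4 Lemmas

Almost surely the locations are distinct and there are no ties among distances. Write $\ell(y)=\log(e/y)$ for $0<y\le1$.

To define the weights, fix $i$. List the differences $U_j-U_i$, $j\ne i$, of length less than one as $x_1,x_2,\ldots$, in increasing order of length. Let $m$ be the smaller of their number and $q$. Put $R=|x_{q+1}|$ if $x_{q+1}$ exists, and $R=1$ otherwise. With $y_j=x_j/R$, set

$$
w_i=R^{-2\nu}\,\Omega(y_1,\ldots,y_m),\qquad\Omega=G\prod_{j=1}^m|y_j|^{-2},
$$

where $G$ is defined as follows.

- *Logarithmic case.* If $m=q=\nu$, and either $d=1$ or $(d,\nu)=(2,1)$, then $G=1/\ell(|y_q|)$.
- *Planar case.* If $d=2$ and $m\ge2$, then $G=\min(1,|y_2|^2/\sin^2\theta)$, where $\theta$ is the angle between $y_1$ and $y_2$.
- Otherwise $G=1$.

**Lemma 1.** *Almost surely, $A\succeq c\operatorname{diag}(1/w_1,\ldots,1/w_n)$.*

*Proof.* Fix a smooth function $\chi$ supported in the open unit ball, with $\chi(0)=1$. A *bump* at $U_i$ is a function $U_i+x\mapsto\chi(x/r)Q(x)$, where $r\le R$ and $Q$ is a polynomial of degree at most $q$. Its *height* is $B=\sup_{|x|\le r}|Q(x)|$ and its *cost* is $B^2r^{-2\nu}$. By equivalence of norms on polynomials, its derivatives of order $k$ are bounded by $C_kBr^{-k}$.

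We first construct $\psi_i$, a sum of bumps at $U_i$ of total cost at most $Cw_i$, with $\psi_i(U_j)=1(i=j)$. Start from

$$
Q(x)=\prod_{j=1}^m\left(1-\frac{x\cdot x_j}{|x_j|^2}\right).
$$

This polynomial equals one at the origin and vanishes at $x_1,\ldots,x_m$, which are the only other sample points within distance less than $R$. Outside the two special cases, the bump of radius $R$ suffices.

In the planar case, use the same bump if $|\sin\theta|\le|y_2|$. Otherwise replace the first two factors of $Q$ by the affine function that equals one at the origin and vanishes on the line through $x_1$ and $x_2$. The distance from this line to the origin is

$$
\frac{|x_1||x_2||\sin\theta|}{|x_1-x_2|}\ge\frac{|x_1||\sin\theta|}2.
$$

The affine function is thus bounded by $3/(|y_1||\sin\theta|)$ on $|x|\le R$, and the cost is again at most $Cw_i$.

In the logarithmic case, let $J=1+\lfloor\log_2(1/|y_q|)\rfloor\asymp1/G$. Add the bumps with polynomial $Q/J$ and radii $2^{-j}R$, $0\le j<J$. These radii are at least $|x_q|$. Since $\nu=q$, each bump costs at most $CJ^{-2}\prod_{j\le q}|x_j|^{-2}$. The total is at most $Cw_i$.

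Next we bound $F=\sum_ib_i\psi_i$ in the norms $\|F\|_k^2=\int(1+|\omega|^2)^k|\hat F|^2$, by the standard argument for atomic decompositions (Frazier and Jawerth, 1985). For $l\ge0$, let $F_l$ collect the bumps of $F$ with radius in $(2^{-l-1},2^{-l}]$, and let $E_l^2$ be their total cost. These bumps have distinct centres, and the open ball of each contains at most $q+1$ sample points. A set of diameter $2^{-l-1}$ therefore contains at most $q+1$ centres, so at most $C$ of these bumps overlap at any point. It follows that

$$
\|F_l\|_k\le C2^{l(k-\mu)}E_l
$$

for integers $0\le k\le\lceil2\mu\rceil$. Hölder's inequality extends this to real $k$ in the same range. For $l\le l'$,

$$
|\langle F_l,F_{l'}\rangle_\mu|\le\|F_l\|_{2\mu}\|F_{l'}\|_0\le C2^{-\mu(l'-l)}E_lE_{l'}.
$$

Summing gives $\|F\|_\mu^2\le C\sum_lE_l^2\le C\sum_ib_i^2w_i$.

Finally, for $a\in\mathbb R^n$ take $b_i=a_i/w_i$. By (S1) and (S4),

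$$
\Big(\sum_ia_i^2/w_i\Big)^2\le C\,a^\top Aa\,\sum_ia_i^2/w_i. \qquad∎
$$

For $m\ge1$, let $L_m(u)$ be the volume of the set

$$
\{(y_1,\ldots,y_m):\ |y_1|<\cdots<|y_m|<1,\ \Omega(y_1,\ldots,y_m)>u\}.
$$

**Lemma 2.** *For all $u>0$, $\operatorname{pr}(w_i>u\mid S_i)\le CT(u)$. The same bound holds after deleting one of the other locations. If $d=1$ and $\nu\ge1$, then also $L_q(u)\asymp T(u)$ as $u\to\infty$.*

*Proof.* Assume $u\ge1$, the other case being trivial. For $k\le q+1$, the conditional law of $(x_1,\ldots,x_k)$ given $S_i$, on the event that these points exist, has density at most $C$. Indeed, there are at most $n^k$ choices of indices, and each $U_j$ has density at most $C/n$. This remains true after a deletion.

If $q=0$, then $w_i=R^{-2\nu}$ and the bound is immediate. If $q\ge1$, the substitution $x_j=Ry_j$ gives

$$
\operatorname{pr}(w_i>u\mid S_i)\le C\sum_{m=1}^qL_m(u)+C\int_0^1L_q(uR^{2\nu})R^{d(q+1)-1}\,dR.
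$$

For each $\delta>0$ we have $T(uR^{2\nu})\le C_\delta R^{-2\nu(\alpha+\delta)}T(u)$. Also $2\nu\alpha\le d\nu<d(q+1)$. It therefore suffices to prove $L_m(u)\le CT(u)$ for $1\le m\le q$ and large $u$.

*Case $d\ge3$.* The function $\Omega^{5/4}=\prod_j|y_j|^{-5/2}$ is integrable, so Markov's inequality applies.

*Case $d=2$.* For $m=1$, the set is a disc. Its area is of order $1/u$ if $\nu>1$, and of order $1/(u\log u)$ if $\nu=1$. For $m\ge2$, write $\Omega=|y_1|^{-2}\Omega'$, where

$$
\Omega'=\min(|y_2|^{-2},\sin^{-2}\theta)\prod_{j=3}^m|y_j|^{-2}
$$

does not depend on $|y_1|$. Integrating over $|y_1|$ in polar coordinates gives at most $\Omega'/(2u)$. The integral of the minimum over $\theta$ is at most $C/|y_2|$. Each $y_j$ with $j\ge3$ satisfies $|y_j|>|y_2|$ and contributes at most $C\ell(|y_2|)$. Thus

$$
L_m(u)\le\frac Cu\int_0^1\ell(r)^{m-2}\,dr\le\frac Cu.
$$

*Case $d=1$.* Let $\Lambda_m(z)$ be the volume of $\{y\in(0,1)^m:\prod_jy_j<z\}$. For $z\le1$,

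$$
\Lambda_m(z)=z\sum_{j=0}^{m-1}\frac{\log^j(1/z)}{j!}\asymp z\,\ell(z)^{m-1}.
$$

Put $z=u^{-1/2}$. Outside the logarithmic case, $L_m(u)\asymp z\ell(z)^{m-1}$ and $m-1\le\gamma$, with equality when $m=q$.

In the logarithmic case we must show that $L_q(u)\asymp z\ell(z)^{q-3/2}$. For $q=1$, this follows by solving $|y|\ell(|y|)^{1/2}<z$. For $q\ge2$, fixing $|y_q|=y$ gives

$$
L_q(u)\asymp\int_0^1y^{q-1}\Lambda_{q-1}(\zeta)\,dy,\qquad\zeta=zy^{-q}\ell(y)^{-1/2}\ge z.
$$

The range $y<z$ contributes at most $z^2$. Everywhere, $\Lambda_{q-1}(\zeta)\le C\zeta\ell(z)^{q-2}$. The reverse bound holds, with another constant, for $y>z^{1/(2q)}$, because there $\zeta\le z^{1/2}$. The integral of $y^{-1}\ell(y)^{-1/2}$ over either $(z,1)$ or $(z^{1/(2q)},1)$ is of order $\ell(z)^{1/2}$. Both bounds follow. ∎

**Lemma 3.** *Fix $k$. Let $\xi_i$ be a function, the same for every $i$, of $(S_i,\eta_i,\epsilon_i)$ and the locations of those of the $k$ nearest neighbours of $U_i$ that lie within unit distance. Let $\xi_i^{(j)}$ be its value after deleting observation $j$. Then*

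$$
\operatorname{var}\Big(\sum_i\xi_i\Big)\le Cn\big\{E\xi_1^2+E(\xi_1^{(2)})^2\big\}.
$$

*Proof.* Write $i\to j$ if $U_j$ is one of the neighbours used by $\xi_i$. For each $j$, at most $C$ indices satisfy $i\to j$, by the cone argument of Stone (1977). Namely, cover $\mathbb R^d$ by finitely many cones with apex $U_j$ and angular diameter less than $\pi/3$. In each cone, only the $k$ points closest to $U_j$ can qualify.

The Efron–Stein inequality states that a square-integrable function $\Xi$ of independent observations satisfies $\operatorname{var}\Xi\le\sum_jE(\Xi-\Xi_j)^2$ whenever $\Xi_j$ does not depend on observation $j$ (Boucheron et al., 2013, Theorem 3.1). Take $\Xi=\sum_i\xi_i$ and $\Xi_j=\sum_{i\ne j}\xi_i^{(j)}$. Then

$$
(\Xi-\Xi_j)^2\le C\Big\{\xi_j^2+\sum_{i:\,i\to j}\xi_i^2+\sum_{i\ne j}1(|U_i-U_j|<1)(\xi_i^{(j)})^2\Big\}.
$$

Sum over $j$ and take expectations. Each $i$ appears at most $k$ times in the middle sums. Given all observations except $j$, each indicator has mean at most $C/n$. The bound follows. ∎

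**Lemma 4.** *Let $t_n\ge1$ with $nT(t_n)\to\infty$, and let $Z_i\ge0$ be a fixed integrable function of $(S_i,\eta_i,\epsilon_i)$. With probability tending to one,*

$$
\sum_iZ_i\min(w_i,t)\le C(EZ_1)\,nM(t)\qquad\text{for all }t\le t_n,
$$

*where $C$ does not depend on that function.*

*Proof.* Assume $EZ_1>0$. We truncate along a geometric sequence, as in Etemadi (1981). For $1\le2^j\le t_n$, put $n_j=nT(2^j)$. Then $n_*=\min_jn_j\to\infty$, and $n_{j'}\le C2^{-\alpha(j'-j)/2}n_j$ for $j'\ge j$.

By Lemma 2, the probability that $Z_i>n_j$ and $w_i>2^j$ for some pair $(i,j)$ is at most

$$
C\sum_jn_j\operatorname{pr}(Z_1>n_j)\le CE\{Z_11(Z_1>n_*)\}\to0.
$$

The truncated sum $D_j=\sum_iZ_i1(Z_i\le n_j,\,w_i>2^j)$ has mean at most $Cn_jEZ_1$. By Lemmas 2 and 3,

$$
\sum_j\frac{\operatorname{var}D_j}{n_j^2}\le C\sum_j\frac{E\{Z_1^21(Z_1\le n_j)\}}{n_j}\le CE\{Z_1\min(1,Z_1/n_*)\}\to0.
$$

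Hence, with probability tending to one, $\sum_iZ_i1(w_i>u)\le C(EZ_1)nT(u)$ at all these values $u=2^j$. Monotonicity extends the bound to $1\le u\le t_n$, and the law of large numbers gives it for $u<1$. Integrate over $u\in(0,t)$. ∎

**Lemma 5.** *For $u=1$, and for every $u\ge1$ if $\alpha\le1$,*

$$
\operatorname{pr}\{N(cu)<cnT(u)\}\le\frac C{nT(u)}.
$$

*This holds for all $n\ge n_0$, with $c$, $C$ and $n_0$ independent of $u$.*

*Proof.* For a functional $a(F)=F(0)+\sum_{j=1}^ka_jF(x_j)$, define

$$
\mathcal E(a)=\int|a(e_\omega)|^2|\omega|^{-2\nu-d}\,d\omega.
$$

We construct a set $\mathcal G_u$ of $k$-tuples in the open unit ball, with $k$ fixed and volume $|\mathcal G_u|\ge cT(u)$, such that each tuple carries a functional with $\mathcal E(a)\le C/u$. For $u$ below a fixed large $u_0$, we may use $\mathcal G_{u_0}$.

*Case $\nu<1$.* Take $a(F)=F(0)-F(x_1)$ with $|x_1|<u^{-1/(2\nu)}$. Here $\mathcal E(a)=C|x_1|^{2\nu}$.

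*Case $\nu\ge1$, $d=1$.* Take $(4x_1,\ldots,4x_q)$ in the set defining $L_q(u)$, and $x_{q+1}\in(1/2,1)$. Lemma 2 gives the required volume. Let $a(F)$ be the error at zero of polynomial interpolation at $x_1,\ldots,x_{q+1}$. In terms of divided differences,

$$
|a(F)|=|x_1\cdots x_{q+1}|\,\big|F[0,x_1,\ldots,x_{q+1}]\big|.
$$

A divided difference of order $j$ of $e_\omega$ has modulus at most $|\omega|^j/j!$. Apply this bound directly, and after one or two steps of the recursion for divided differences. Since $x_{q+1}>1/2$ and $x_{q+1}-x_1>1/4$, we obtain

$$
\big|e_\omega[0,x_1,\ldots,x_{q+1}]\big|\le C\min\big(|\omega|^{q+1},\,|\omega|^q,\,|\omega|^{q-1}/|x_q|\big).
$$

Integration gives $\mathcal E(a)\le C|x_1\cdots x_q|^2$ for non-integer $\nu$, with an extra factor $\ell(|x_q|)$ for integer $\nu$. In both cases $\mathcal E(a)\le C/\Omega(4x_1,\ldots,4x_q)\le C/u$.

*Case $\nu\ge1$, $d\ge2$.* Fix a tuple in the shell $1/2<|x|<1$ on which interpolation by polynomials of degree at most $q$ is uniquely solvable. Let $(x_2,\ldots,x_k)$ range over a neighbourhood of it so small that the interpolation operator $\mathcal I$ has uniformly bounded coefficients. For $r=|x_1|<1/4$, take

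$$
a(F)=(F-\mathcal IF)(0)-(F-\mathcal IF)(x_1).
$$

This functional annihilates polynomials of degree at most $q$. Taylor's theorem gives $|a(e_\omega)|\le Cr|\omega|^{q+1}$ for $|\omega|\le1$. For $|\omega|>1$ we have $|a(e_\omega)|\le C\min(r|\omega|,1)$. Hence $\mathcal E(a)\le Cr^2$ if $\nu>1$, and $\mathcal E(a)\le Cr^2\ell(r)$ if $\nu=1$. Require $r^2<1/u$ or $r^2\ell(r)<1/u$, respectively. The volume is of order $T(u)$ when $d=2$. It is positive in every dimension, which suffices for $u=1$.

Now enlarge $\mathcal G_u$ to be invariant under permutations. Let $\xi_i$ indicate that exactly $k$ other points lie within unit distance of $U_i$, and that their differences from $U_i$ form a tuple in $\mathcal G_u$. Let $f_s$ be the sampling density. Its boundedness and the continuity of translation in $L^1$ give

$$
\int f_s(s)\prod_{j=1}^kf_s(s+n^{-1/d}x_j)\,ds\to\int f_s^{k+1}>0,
$$

uniformly over $|x_j|\le1$. The remaining points avoid the unit ball around $U_i$ with probability at least $(1-C/n)^n\ge c$. Thus $E\xi_1\asymp|\mathcal G_u|$ uniformly in $u$, and the same is true after a deletion. By Lemma 3 with $k+1$ neighbours and Chebyshev's inequality, $\sum_i\xi_i\ge cnT(u)$ except with probability at most $C/\{nT(u)\}$.

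If $\xi_i=1$, the coefficient vector of the associated functional has norm at least one. Normalizing it and using (S4) gives a unit vector $v_i$, supported on the points within unit distance of $U_i$, with $v_i^\top Av_i\le C/u$.

A set of diameter less than one contains at most $k+1$ points with $\xi_i=1$. Each support therefore meets at most $C$ others. Greedy selection gives $m'\ge cnT(u)$ of these vectors with disjoint supports, and they are orthonormal. By the variational principle, the $m'$ smallest eigenvalues of $A$ sum to at most $Cm'/u$. At least half of them are at most $2C/u$. ∎

**Lemma 6.** *Suppose that $\operatorname{var}(\epsilon_1)>0$, that $V$ depends only on the locations, and that $\operatorname{tr}(X^\top VX)/\|V\|=O_p(k_n)$. Then the estimator in (S2) does not satisfy $k_n(\hat\beta-\beta^*)\to_p0$.*

*Proof.* Let $\zeta$ have i.i.d. entries with finite positive variance. There is a $\delta>0$, depending only on their law, such that

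$$
\operatorname{pr}(|b^\top\zeta-z|>\delta)\ge\delta\quad\text{for all unit vectors }b\text{ and all }z\in\mathbb R. \tag{S12}
$$

To see this, let $\zeta'$ be an independent copy and $D=b^\top(\zeta-\zeta')$. Khintchine's and Jensen's inequalities give

$$
E|D|\ge cE\Big\{\sum_ib_i^2(\zeta_i-\zeta_i')^2\Big\}^{1/2}\ge cE|\zeta_1-\zeta_1'|.
$$

Since $ED^2=2\operatorname{var}(\zeta_1)$, the Paley–Zygmund inequality gives $\operatorname{pr}(|D|>2\delta)\ge2\delta$ for small $\delta$. This implies (S12).

Let $x$ be the first column of $X$, and let $v$ be a unit leading eigenvector of $V$. Given the locations, (S12) applied to the exposure noise shows that $|Vx|\ge\|V\||v^\top x|>\delta\|V\|$ with probability at least $\delta$. Given also $X$, apply (S12) to $\epsilon$ with $b=Vx/|Vx|$. With probability at least $\delta^2$, (S2) then gives

$$
|\hat\beta-\beta^*|\ge\frac{|x^\top V(g+\epsilon)|}{\operatorname{tr}(X^\top VX)}>\frac{\delta^2\|V\|}{\operatorname{tr}(X^\top VX)}. \qquad∎
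$$

## S4 The rate without a nugget: Proof of Proposition 2

Here $T(u)=1/u$ for $u\ge1$, so (S11) holds with $u_n=n$. Let $V=A_\phi^{-1}$. By (S5) and (S11), $\operatorname{tr}(X^\top VX)/\|V\|=O_p(\log n)$. Lemma 6 shows that the error is not $o_p(1/\log n)$.

For the upper bound, Section S3.2 gives $X^\top VX\succeq c(n\log n)I$ with probability tending to one. It remains to show that $X^\top V(g+\epsilon)=O_p(n)$. Since $\max_iw_i=O_p(n)$ and $E\min(w_i,Bn)^2\le CBn$, (S5) yields

$$
\|V\|^2\le\|V\|_F^2\le C\sum_iw_i^2=O_p(n^2).
$$

Let $f$ be Hölder continuous with exponent $b\in(0,1]$. Extend it to a compactly supported Hölder function on $\mathbb R^d$, and mollify it at scale $n^{-1/d}$ to obtain $F$. Then

$$
\sup|f-F|\le Cn^{-b/d},\qquad\int|\hat F|^2/\kappa_\phi\le Cn^{1+2\nu/d}.
$$

By (S1), (S5) and (S11),

$$
f^\top Vf\le Cn+Cn^{-2b/d}\sum_iw_i=O_p(n).
$$

Cauchy–Schwarz now gives $h^\top Vg=O_p(n)$. Given the locations, the second moments of the entries of $\eta^\top Vg$, $h^\top V\epsilon$ and $\eta^\top V\epsilon$ are bounded by constant multiples of $\|V\|g^\top Vg$, $\|V\|h_j^\top Vh_j$ and $\|V\|_F^2$, respectively. All three are $O_p(n^2)$, which completes the proof. ∎

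## S5 Estimated parameters and endogeneity: Proof of Corollary 1

If $\hat\lambda=o_p(n)$, there is a deterministic sequence $\lambda_n^+=o(n)$ with $\operatorname{pr}(\hat\lambda\le\lambda_n^+)\to1$. In setting (a), take $\lambda_n^-=0$. In setting (b), there is likewise a deterministic $\lambda_n^-$ with $\lambda_n^-/\lambda_n^*\to\infty$ and $\operatorname{pr}(\hat\lambda\ge\lambda_n^-)\to1$. Hence $|\hat\beta(\hat\lambda,\hat\phi)-\beta^*|\le\Delta_n$ with probability tending to one, and Theorem 1 applies.

For random $(g,h)$ we condition on the paths, as Gilbert et al. (2025) do. Theorem 1 gives $\operatorname{pr}(\Delta_n>\delta\mid g,h)\to0$ almost surely for each $\delta>0$. Bounded convergence removes the conditioning. ∎
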